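# Optimal SOR and SSOR type methods for singular saddle point problems with a positive real leading block

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider consistent singular saddle point problems with a positive real leading block $A$ and constraint matrix $B$. The skew-symmetric part of $A$ is bounded by $\gamma$ relative to the symmetric part $H$. Symmetric positive definite preconditioners $P$ for $H$ and $Q$ for $B^TP^{-1}B$ are given, with known spectral bounds of ratios $\kappa$ and $\chi$. We construct a stationary SSOR type method that needs no solve with $A$ and has the semi-convergence factor
$$\frac{R-1}{R+1},\qquad R=\big(\gamma+\sqrt{1+\gamma^2}\big)\sqrt{\kappa\chi}.$$
In sufficiently large dimension, no deterministic black-box algorithm has a smaller worst-case factor per product with $B$, even if exact solves with $A$ are free. For the same class of problems we determine the optimal factor per solve with $P$, and the optimal tradeoff between accesses to $A$ and products with $B$. For $\gamma\ge1$ and $P=H$, the new methods need $O(\gamma\sqrt\chi)$ steps per digit. With the same $Q$ and any parameters, the TMSSOR and GSOR methods need $\Omega(\gamma^2\chi)$ steps in the worst case.

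**Keywords** Singular linear systems · Saddle point problems · Positive real matrices · Semi-convergence · Optimal convergence factor

**Mathematics Subject Classification** 65F08 · 65F10 · 65Y20

## 1 Introduction

This paper concerns the consistent linear system
$$\mathcal A\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\-q\end{pmatrix}.\tag{1.1}$$
Here $B\in\mathbb R^{m\times n}$, $m\ge n$, may be rank-deficient. The matrix $A\in\mathbb R^{m\times m}$ is positive real, that is, $H=(A+A^T)/2$ is positive definite. We put $S=(A-A^T)/2$ and write $\preceq$ for the semidefinite order. Discretized Oseen equations are the standard example.

For symmetric $A$, Golub et al. [11] introduced the SOR-like method and Bai et al. [2] the GSOR method. Zheng et al. [24] treated the singular case. Li and Zhang [15] proved the semi-convergence of a triple-parameter modified SSOR (TMSSOR) method for positive real $A$. They found locally optimal parameters for symmetric $A$, and the resulting factor was that of GSOR. Methods that replace $A^{-1}$ by a preconditioner go back to [3, 6, 7]. In the symmetric case, Salim et al. [20] and Li and Grigas [16] obtained complexity bounds that are optimal up to constants.

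For nonsymmetric $A$, Hadjidimos and Tzoumas [13, 14] showed that several families of relaxation methods with exact solves are equivalent at their optimal parameters. Inexact Uzawa methods are analyzed in [8], and GMRES in [9]. Without constraints, Widlund [22] used exact solves with $H$, and Spillane [21] a preconditioner for $H$. The accelerated methods of Chen and Wei [10] measure the skew-symmetric part against the smallest eigenvalue of $H$. These works bound the speed of particular methods. They leave open how fast (1.1) can be solved by any method.

We answer this question under the following hypotheses, where $P$ and $Q$ are symmetric positive definite.

- **(H1)** $\|H^{-1/2}SH^{-1/2}\|_2\le\gamma$.
- **(H2)** $\kappa^{-1}P\preceq H\preceq P$.
- **(H3)** For some symmetric $M$ with $H\preceq M\preceq P$, the nonzero eigenvalues of $Q^{-1}B^TM^{-1}B$ lie in $[\mu_1,\mu_2]$, $\mu_1>0$.

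The choice $M=H$ is the usual inf-sup hypothesis, and $M=P$ gives the approximate Schur complement. The constants $\gamma,\kappa,\mu_1,\mu_2$ are assumed known. Define
$$\chi=\frac{\mu_2}{\mu_1},\quad \eta=\gamma+\sqrt{1+\gamma^2},\quad r=\eta\sqrt\kappa,\quad \rho_A=\frac{r-1}{r+1},\quad \rho_B=\frac{\sqrt\chi-1}{\sqrt\chi+1}.$$
We assume $r>1$, since otherwise $A=P$ and GSOR applies. Let
$$\nu_N=\frac{\rho_A+\rho_B^N}{1+\rho_A\rho_B^N}\qquad(N\ge1),$$
and let $\nu_*$ be the positive root of
$$\nu^2-\rho_B(1-\rho_A)\nu-\rho_A=0.\tag{1.2}$$
Our results are as follows.

1. For $M=P$, the optimal factor per product with $B$ is $\nu_1=(r\sqrt\chi-1)/(r\sqrt\chi+1)$. A stationary SSOR type method attains it without solving with $A$. Free exact solves with $A$ do not improve it.
2. The optimal factor per solve with $P$ is $\nu_*$. A stationary SOR type method attains it for every $M$ allowed in (H3).
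3. For $M=P$ and $N$ products with $B$ per access to $A$, the optimal factor is $\nu_N$. This determines the least total work over all adaptive schedules.
4. If shifted solves are allowed, the first formula extends to the class generated by any one positive real matrix, with $r$ determined by that matrix.

Optimality is meant in the worst case, among deterministic black-box algorithms, in dimensions exceeding a fixed multiple of the number of queries. The lower bounds use problems with $M=P$.

Thus a positive real block is exactly as hard as a symmetric one with condition number $\kappa(\gamma+\sqrt{1+\gamma^2})^2$. The case of interest is $\gamma>0$, for which we know of no earlier matching upper and lower bounds under (H1)–(H3). The new device is a scalar recurrence that combines products with $A$ and $A^T$.

We borrow several ideas. Designing iterations through functions with positive real part comes from control theory; see [18, 23]. The adversary argument follows Nemirovsky [17]. Chain-shaped hard problems and Chebyshev inner iterations are used in [20]. A quadratic of the form (1.2), with other constants, occurs in the bound of [7] for the inexact Uzawa method.

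Section 2 defines the methods, and Sect. 3 proves their semi-convergence. Section 4 contains the lower bounds. Section 5 compares the methods with TMSSOR, and Sect. 6 concludes.

## 2 The filtered SOR and SSOR methods

Put
$$\sigma=\frac{\gamma}{\sqrt{1+\gamma^2}},\qquad \alpha=\frac1{\kappa(1+\sigma)},\qquad c=\alpha r=\sqrt{\frac{1+\gamma^2}{\kappa}}.$$
Then $\eta^2=(1+\sigma)/(1-\sigma)$, $\eta-\eta^{-1}=2\gamma$ and $\alpha r^2=1/(1-\sigma)$.

The *filtered SSOR* (FSSOR) method uses $R=r\sqrt\chi$ and $\omega=r^2$. The *filtered SOR* (FSOR) method uses $\omega=rR$, where $R$ is the larger root of
$$R(R-r)=\sqrt\chi\,(rR-1).\tag{2.1}$$
This root satisfies $r\sqrt\chi<R<r(1+\sqrt\chi)$. Hence $1<\omega\le R^2$ for both methods, and $\omega<R^2$ for FSOR. In both cases set
$$\rho=\frac{R-1}{R+1},\qquad \ell_1=\frac{c\sqrt\chi}{R},\qquad \ell_2=\frac{cR}{\sqrt\chi},\qquad \tau=\frac{\ell_1}{\mu_2}.\tag{2.2}$$
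Substitution shows that $\rho=\nu_1$ for FSSOR and $\rho=\nu_*$ for FSOR.

Introduce the quadratic polynomials
$$\varphi(t)=\frac{1-\rho^2t^2}{1-\rho^2},\qquad \psi(t)=t+\omega\frac{(1-t)(1-\rho^2t)}{(1+\rho)^2},$$
and define $p_j,p_j',d_j$ for $0\le j\le4$ by
$$\sum_j p_jt^j=\frac{(\varphi+\psi)^2}4,\quad \sum_j p'_jt^j=\frac{(\varphi-\psi)^2}4,\quad \sum_j d_jt^j=\frac{(1+\sigma)\varphi^2+(1-\sigma)\psi^2}2.$$
Note that $d_0>0$, $\sum p_j=\sum d_j=1$ and $\sum p_j'=0$. For any sequence write
$$\Delta z^{(k)}=\frac{z^{(k+1)}-(1+\rho^2)z^{(k)}+\rho^2z^{(k-1)}}{(1+\rho)^2}.$$

Step $k=0,1,\dots$ computes $w^{(k+1)}$, $h^{(k+1)}$, $x^{(k)}$ and $y^{(k+1)}$, in this order, from
$$\alpha\omega P\,\Delta w^{(k)}=b-h^{(k)}-By^{(k)},\tag{2.3}$$
$$\sum_{j=0}^4d_jh^{(k+1-j)}=A\sum_{j=0}^4p_jw^{(k+1-j)}+A^T\sum_{j=0}^4p'_jw^{(k+1-j)},\tag{2.4}$$
$$x^{(k)}=\begin{cases}w^{(k)}+\omega\Delta w^{(k)}&\text{(FSOR)},\\ w^{(k)}+(\omega+1)\Delta w^{(k)}-(\alpha P)^{-1}\Delta h^{(k)}&\text{(FSSOR)},\end{cases}\tag{2.5}$$
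$$Q\,\Delta y^{(k)}=\tau\,(B^Tx^{(k)}-q).\tag{2.6}$$

A step requires one product with each of $A,A^T,B,B^T$ and one solve with $Q$. FSOR solves once with $P$, and FSSOR twice. The matrix $M$ is never used. Every solution $(x^*,y^*)$ of (1.1) gives a fixed point $w=x=x^*$, $h=Ax^*$, $y=y^*$.

If $\gamma=0$, the filter (2.4) can be replaced by $h^{(k)}=Aw^{(k)}$. FSOR is then a second-order Richardson iteration with a Bramble–Pasciak preconditioner [6], and FSSOR adds a second sweep in the spirit of [3].

## 3 The semi-convergence of the methods

Let $T$ be the iteration matrix, acting on the last four vectors $w$ and $h$ and the last two vectors $y$. Its pseudo-spectral radius $\nu(T)$ is the largest modulus of an eigenvalue other than 1. The iteration is semi-convergent if $\nu(T)<1$ and the eigenvalue 1 is semisimple [5].

We call a matrix function *accretive* if it is analytic and has a positive semidefinite Hermitian part in the open right half-plane. Unmarked norms and inner products in this section are given by $\langle f,g\rangle=g^*M^{-1}f$. **For FSSOR we assume $M=P$.**

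For $0<|t|<1/\rho$ put
$$J=\frac{(1-t)(1-\rho^2t)}{(1+\rho)^2t},\qquad \zeta=\frac{1+\rho t}{1-\rho t},\qquad u=\frac{\varphi(t)}{\psi(t)}.$$
The operator $\Delta$ multiplies the sequence $t^{-k}$ by $J$. The map $t\mapsto\zeta$ takes the disc $|t|<1/\rho$ onto the right half-plane. Direct calculation gives
$$J=\frac{1-\zeta^2R^{-2}}{\zeta^2-1},\qquad \frac1u=\frac{\zeta(1+\omega J)}{R(1+J)}=\frac{(1-\omega R^{-2})\zeta+(\omega-1)\zeta^{-1}}{R-R^{-1}}.\tag{3.1}$$
In particular $\operatorname{Re}u>0$, and neither $1+J$ nor $1+\omega J$ vanishes.

On sequences proportional to $t^{-k}$, the filter (2.4) becomes $h=\hat A(u)w$, where
$$\hat A(u)=\frac{(u^2+1)H+2uS}{(1+\sigma)(u^2+\eta^{-2})}.$$
Equations (2.3) and (2.5), with $f$ standing for $b-By$, become
$$f=(\hat A+\alpha\omega JP)w,\qquad x=\begin{cases}(1+\omega J)w&\text{(FSOR)},\\(1+\omega J)w-J\big((\alpha P)^{-1}\hat A-I\big)w&\text{(FSSOR)}.\end{cases}\tag{3.2}$$

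The first lemma is a matrix form of a theorem of Richards [19].

**Lemma 3.1** *Let $\Gamma(s)$ be analytic for $\operatorname{Re}s>0$, and suppose that $F(s)=s(\Gamma-\ell_1M)+s^{-1}(\ell_2M-\Gamma)$ is accretive. Then, for $\operatorname{Re}s>0$ and all $w$,*
$$\operatorname{Re}\big[s^{-1}\langle(\ell_2M-\Gamma)w,(\Gamma-\ell_1M)w\rangle\big]\ge0.$$

*Proof* By congruence we may take $M=I$. Let $\ell=\ell_2-\ell_1>0$. The function $(F-\ell I)(F+\ell I)^{-1}$ is analytic, has norm at most 1, and vanishes at $s=1$. By the Schwarz lemma,
$$|s+1|\,\|(F-\ell I)w\|\le|s-1|\,\|(F+\ell I)w\|.$$
With $X=(\Gamma-\ell_1I)w$ and $Y=(\ell_2I-\Gamma)w$ we have $(F\pm\ell I)w=(s\pm1)(X\pm Y/s)$. Hence $\|X-Y/s\|\le\|X+Y/s\|$ for $s\ne1$, which is the assertion. The case $s=1$ follows by continuity. □

The next lemma explains the choice of the filter.

**Lemma 3.2** *Under (H1) and (H2), both $u(\hat A(u)-\alpha P)$ and $u^{-1}(\alpha r^2P-\hat A(u))$ are accretive functions of $u$.*

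*Proof* By (H1), the Hermitian matrices $\gamma H\pm iS$ are positive semidefinite. Therefore
$$G(u)=\frac{\gamma H+iS}{u-i/\eta}+\frac{\gamma H-iS}{u+i/\eta}=\frac{2\gamma uH-2S/\eta}{u^2+\eta^{-2}}$$
is accretive. Using $\eta-\eta^{-1}=2\gamma$, we find
$$u\Big(\hat A-\frac H{1+\sigma}\Big)=\frac{2S+G/\eta}{1+\sigma},\qquad \frac1u\Big(\frac H{1-\sigma}-\hat A\Big)=\frac{\eta G}{1+\sigma}.$$
Both functions are accretive. Finally, (H2) gives $H/(1+\sigma)\succeq\alpha P$ and $H/(1-\sigma)\preceq\alpha r^2P$. □

We compare the two halves of the iteration through the vectors
$$W_\pm(x,f)=\frac{f-\ell_1Mx}{\ell_1}\pm\zeta\,\frac{\ell_2Mx-f}{\ell_2}.$$

**Lemma 3.3** *Let $0<|t|<1/\rho$, and let $w,x,f$ satisfy (3.2). Then $\|W_-(x,f)\|\le\|W_+(x,f)\|$. Moreover, $x=f=0$ implies $w=0$.*

*Proof* The inequality is equivalent to
$$\operatorname{Re}\big[\zeta\langle\ell_2Mx-f,\;f-\ell_1Mx\rangle\big]\ge0.\tag{3.3}$$

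*Case 1: FSSOR.* Here $\ell_1=\alpha$ and $\ell_2=\alpha r^2=\alpha\omega$. From (3.2),
$$\ell_2Px-f=(1+\omega J)(\ell_2P-\hat A)w,\qquad f-\ell_1Px=(1+J)(\hat A-\ell_1P)w.$$
If $x=f=0$, these relations give $(\ell_2-\ell_1)Pw=0$, so $w=0$. By (3.1),
$$\zeta(1+\omega J)\overline{(1+J)}=R|1+J|^2/u.$$
Thus (3.3) follows from Lemma 3.1 with $s=u$ and $\Gamma=\hat A$, whose hypothesis holds by Lemma 3.2.

*Case 2: FSOR.* Clearly $x=0$ implies $w=0$. By (3.1) and (3.2), $f=E(\zeta)x$ with
$$E=\alpha P+\frac{\hat A-\alpha P}{1+\omega J}=\alpha P+\frac{\zeta-\zeta^{-1}}{R-R^{-1}}\,Y(\zeta),\qquad Y=u(\hat A-\alpha P).$$
By Lemma 3.1 with $s=1/\zeta$, it suffices to show that
$$F(\zeta)=\zeta^{-1}(E-\ell_1M)+\zeta(\ell_2M-E)$$
is accretive.

The rational function $Y$ is accretive by Lemma 3.2. It is skew-Hermitian on the imaginary axis, where $u$ is imaginary and $\hat A$ is Hermitian. By reflection, all its finite poles lie on that axis. Poles of an accretive rational function on the imaginary axis are simple and have positive semidefinite residues [1].

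The function $F$ is also skew-Hermitian on the axis. Its finite nonzero poles come from the term $-(\zeta-\zeta^{-1})^2Y/(R-R^{-1})$, whose scalar factor is positive on the axis. These poles are therefore simple, with positive semidefinite residues.

At $\zeta=0$ and $\zeta=\infty$ we have $u=0$ and $\hat A=\alpha r^2H$, while $J=-1$ and $J=-R^{-2}$, respectively. From $H\preceq M\preceq P$ and (2.1),
$$E(0)=c\,\frac{RP-rH}{rR-1}\succeq c\,\frac{R-r}{rR-1}M=\ell_1M,$$
$$E(\infty)=c\,\frac{rRH-P}{R-r}\preceq c\,\frac{rR-1}{R-r}M=\ell_2M.$$
So the partial fraction expansion of $F$ has the form
$$F(\zeta)=\zeta F_\infty+F_c+\sum_j\frac{F_j}{\zeta-i\xi_j},$$
with real $\xi_j$, $F_j\succeq0$ and $F_\infty\succeq0$. The constant $F_c$ is skew-Hermitian, because all other terms and $F$ itself are skew-Hermitian on the axis. Hence $F$ is accretive. □

**Lemma 3.4** *Assume (H3). If $0<|t|<1/\rho$, $f=-By$ and $JQy=\tau B^Tx$, then $\|W_+(x,f)\|\le\rho|t|\,\|W_-(x,f)\|$.*

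*Proof* After a change of variables, $M=I$ and $Q=I$. Then $Jf=-\tau BB^Tx$, and $f$ lies in the range of $B$. We compare components in an orthonormal eigenbasis of $BB^T$. Note that $|\zeta-1|/|\zeta+1|=\rho|t|$.

For the eigenvalue 0, the component of $f$ vanishes and $W_\pm=(-1\pm\zeta)x$. The inequality holds with equality.

For an eigenvalue $\mu\in[\mu_1,\mu_2]$, the components $(x,f)$ are a multiple of $(J,-\tau\mu)$. So $W_\pm$ is a common multiple of $1\mp\Phi$, where
$$\Phi=\zeta\,\frac{J+a_1}{J+a_2},\qquad a_1=\frac{\tau\mu}{\ell_2},\quad a_2=\frac{\tau\mu}{\ell_1}.$$
By (2.2), $R^{-2}\le a_1<a_2\le1$. Put $\vartheta_j=(a_j-R^{-2})/(1-R^{-2})$, so that $0\le\vartheta_1<\vartheta_2\le1$. Then (3.1) gives
$$\Phi=\zeta\,\frac{1+\vartheta_1(\zeta^2-1)}{1+\vartheta_2(\zeta^2-1)}=\frac{\vartheta_1}{\vartheta_2}\,\zeta+\frac{1-\vartheta_1/\vartheta_2}{\vartheta_2\zeta+(1-\vartheta_2)\zeta^{-1}}.$$
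Thus $\Phi$ maps the right half-plane into itself and fixes 1. The Schwarz lemma yields $|1-\Phi|\le\rho|t|\,|1+\Phi|$. □

**Theorem 3.1** *Assume (H1)–(H3), with $M=P$ in the case of FSSOR. Then both methods are semi-convergent and $\nu(T)\le\rho$, where $\rho=\nu_*$ for FSOR and $\rho=\nu_1$ for FSSOR. If all starting vectors are zero, the limit $(x^*,y^*)$ satisfies*
$$\|x^{(k)}-x^*\|_P+\|y^{(k)}-y^*\|_Q\le C(k+1)^2\rho^k\big(\|b\|_{P^{-1}}+\|q\|_{Q^{-1}}\big),\tag{3.4}$$
*where $C$ depends only on $\gamma,\kappa,\mu_1,\mu_2$.*

*Proof* Split $y$ into its components in $\ker B$ and in $\mathcal Y=\operatorname{range}(Q^{-1}B^T)$. Consistency gives $Q^{-1}q\in\mathcal Y$. So the first component decouples and obeys $\Delta y^{(k)}=0$, whose characteristic roots 1 and $\rho^2$ are simple.

Suppose that the remaining part of $T$ has an eigenvalue $\lambda$ with $|\lambda|>\rho$. Then the homogeneous recurrence has a nonzero solution $\lambda^k(w,h,y)$ with $y\in\mathcal Y$. Lemmas 3.3 and 3.4 with $t=1/\lambda$ give
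$$\|W_-\|\le\|W_+\|\le\rho|t|\,\|W_-\|,$$
so $W_\pm=0$. Hence $x=f=0$, and then $w=h=0$ and $By=0$. Since $y\in\mathcal Y$, also $y=0$, a contradiction. This proves semi-convergence and $\nu(T)\le\rho$.

For (3.4), let $D=\|b\|_{P^{-1}}+\|q\|_{Q^{-1}}$, and let $C$ denote constants of the stated kind. Define $x(t)=(1-t)\sum_{k\ge0}x^{(k)}t^k$, and define $w(t)$ and $y(t)$ likewise. These functions are rational. Away from their poles they satisfy (3.2) with $f=b-By$, as well as $JQy=\tau(B^Tx-q)$.

Write $q=B^Tx_0$ with $\|x_0\|_M\le CD$. Apply Lemma 3.3 to $(x,f)$ and Lemma 3.4 to $(x-x_0,f-b)$. This gives
$$\|W_\pm(x,f)\|\le\frac{\|W_+(x_0,b)\|+\|W_-(x_0,b)\|}{1-\rho|t|}\le\frac{CD(1+|\zeta|)}{1-\rho|t|}.$$
The vectors $Mx$ and $f$ are fixed linear combinations of $W_++W_-$ and $(W_+-W_-)/\zeta$. Moreover $|\zeta|^{\pm1}\le2/(1-\rho|t|)$, and $\mu_1\|y\|_Q^2\le\|By\|^2$ on $\mathcal Y$. Therefore
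$$\|x(t)\|_P+\|y(t)\|_Q\le CD\,(1-\rho|t|)^{-2}.$$
In particular, $x(t)$ and $y(t)$ have no poles in $|t|<1/\rho$.

Cauchy's estimate on the circle $\rho|t|=(k+1)/(k+2)$ bounds the coefficients $x^{(k)}-x^{(k-1)}$ and $y^{(k)}-y^{(k-1)}$ by $CD(k+1)^2\rho^k$. Summing the tails proves (3.4). □

**Corollary 3.1** *Assume (H1)–(H3) with $M=P$. For every $N\ge1$, a variant of FSSOR satisfies Theorem 3.1 with $\rho=\nu_N$ and with $C$ depending also on $N$. A step uses one product with each of $A$ and $A^T$, and $N$ products with each of $B$ and $B^T$.*

*Proof* We may assume $\chi>1$. With $C_N$ the Chebyshev polynomial, define the polynomial $\pi$ of degree $N-1$ by
$$\mu\,\pi(\mu)=1-C_N\Big(\frac{\mu_2+\mu_1-2\mu}{\mu_2-\mu_1}\Big)\Big/C_N\Big(\frac{\mu_2+\mu_1}{\mu_2-\mu_1}\Big).$$
It is positive on $[0,\mu_2]$. Replace $Q^{-1}$ by the symmetric positive definite matrix $\pi(Q^{-1}B^TP^{-1}B)Q^{-1}$. Then (H3) holds with the bounds $(1\mp\rho_B^N)^2/(1+\rho_B^{2N})$. So $\rho_B$ is replaced by $\rho_B^N$ in Theorem 3.1. □

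## 4 The optimal convergence factors

For the lower bounds it suffices to consider $P=M=I$ and $Q=I$. An *algorithm* receives $b$, $q$ and the constants in (H1)–(H3). It makes at most $L$ queries and returns a pair $(x,y)$. The queries and the output are arbitrary deterministic functions of the information received so far. There are three kinds of query:

- a $B$-query returns $Bz$ for a chosen vector $z$;
- a $B^T$-query returns $B^Tz$;
- an $A$-query returns $\Psi z$, where $\Psi$ is any well-defined expression formed from $I$, $A$ and $A^T$ by linear combinations, products and inverses.

The *error* is the Euclidean distance from the output to the solution set.

The algorithm *works in $k$ batches* if it submits its $A$- and $B$-queries in at most $k$ groups, each chosen before any answer from that group is seen. The $B^T$-queries between groups are unrestricted.

Batches count solves with $P$. Suppose that a method applies $A$, $A^T$ and $B^T$ only to linear combinations of results of solves with $P$. Suppose also that it applies $B$ only to combinations of $Q^{-1}q$ and of vectors $Q^{-1}B^Tw$ so obtained. After each solve, with result $w$, one batch supplies $Aw$, $A^Tw$ and $BQ^{-1}B^Tw$. One more batch supplies $BQ^{-1}q$, and all other products follow by linearity.

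Thus $k$ solves with $P$ amount to at most $k+1$ batches. This covers FSOR, inexact Uzawa methods, and Krylov methods with block diagonal or block triangular preconditioners built from $P$ and $Q$.

We now describe the hard problems. Write $\beta=\rho_B$ and $Z=\frac12\sqrt{\mu_1\mu_2}$, and let
$$A_0=\begin{pmatrix}1/\kappa&-\gamma/\sqrt\kappa\\ \gamma/\sqrt\kappa&1\end{pmatrix},\qquad B_0=\frac12\begin{pmatrix}\sqrt{\mu_1}&\sqrt{\mu_1}\\ \sqrt{\mu_2}&-\sqrt{\mu_2}\end{pmatrix}.$$
Let $a_0=1$ denote the $(2,2)$ entry of $A_0$. Any matrix orthogonally similar to a direct sum of copies of $A_0$ and $a_0$ satisfies (H1) and (H2). One checks that
$$A_0(r,1)^T=c\,(1,r)^T.\tag{4.1}$$

For orthogonal vectors $v,v'$ of equal length, we say that $A$ *couples* $v$ and $v'$ if their span reduces $A$, and $A$ acts there as $A_0$ in the normalized basis $v-v'$, $v+v'$. By (4.1), we then have
$$A(v-\rho_Av')=c\,(v+\rho_Av').\tag{4.2}$$
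On the orthogonal complement of all coupled pairs we always set $A=a_0I$.

Let $g_0,\dots,g_K\in\mathbb R^n$ be orthogonal, with $\|g_0\|^2=\|g_K\|^2=2$ and all other norms equal to 1. Let $V_1,\dots,V_K\in\mathbb R^{m\times2}$ have $2K$ orthonormal columns altogether. Put
$$B=\sum_{i=1}^KV_iB_0\,(g_{i-1},g_i)^T.$$
We call $(V_i,g_i)$ the $i$th *link*. With $y_i=g_i^Ty$,
$$\|By\|^2=\frac14\sum_i\big[\mu_1(y_{i-1}+y_i)^2+\mu_2(y_{i-1}-y_i)^2\big].$$
The squared norm of the projection of $y$ onto the span of the $g_i$ is $\frac12\sum_i(y_{i-1}^2+y_i^2)$. Hence (H3) holds, the range of $B^T$ is that span, and $B$ has rank $K+1$.

**Lemma 4.1** *Consider a segment of consecutive links $j+1,\dots,j+N$. The span of their $V_i$ contains orthogonal nonzero vectors $v,v'$ of equal length with the following property. If $y_{j+i}=a\beta^i+a'\beta^{N-i}$ for $0\le i\le N$, then the segment contributes $av+a'v'$ to $By$, and*
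$$B^T(av-a'v')=Z\,(y_jg_j-y_{j+N}g_{j+N}).\tag{4.3}$$
*For $N=1$ we have $\|v\|^2=Z(1-\beta^2)$.*

*Proof* With the convention $0^0=1$, take
$$v=\sum_{i=1}^N\beta^{i-1}V_{j+i}B_0\binom1\beta,\qquad v'=\sum_{i=1}^N\beta^{N-i}V_{j+i}B_0\binom\beta1.$$
The formula for $By$ is immediate. We have
$$B_0^TB_0\binom1\beta=Z\binom1{-\beta},\qquad B_0^TB_0\binom\beta1=Z\binom{-\beta}1.$$
This gives the orthogonality and the norms. The sums for $B^Tv$ and $B^Tv'$ telescope to $Z(g_j-\beta^Ng_{j+N})$ and $Z(g_{j+N}-\beta^Ng_j)$, which proves (4.3). □

**Lemma 4.2** *Suppose that $\mathcal Az^\circ=(b,-q)-e$ with $e\ne0$. Then every output orthogonal to $e$ has error at least $e^Tz^\circ/\|e\|$.*

*Proof* Let $z$ be the output and $z^*$ any solution. Since $\mathcal A+\mathcal A^T\succeq0$,
$$0\le(z^*-z^\circ)^T\mathcal A(z^*-z^\circ)=e^T(z^*-z^\circ).$$
Thus $e^T(z^*-z)\ge e^Tz^\circ$. □

**Theorem 4.1** *There is a constant $C>0$, depending only on $\gamma,\kappa,\mu_1,\mu_2$, with the following property. Take any algorithm with at most $L$ queries, and any $m\ge n\ge3L+6$. Each statement below holds for some consistent singular problem with $(b,q)\ne0$ that satisfies (H1)–(H3) with $P=M=I$ and $Q=I$.*

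*(a) The error is at least $C\nu_1^k\|(b,q)\|$, where $k$ is the number of $B$-queries made.*

*(b) The error is at least $C\prod_j\nu_{N_j}\|(b,q)\|$, where the $N_j$ are the lengths of the maximal runs of $B$-queries not separated by an $A$-query.*

*(c) If the algorithm works in $k$ batches, the error is at least $C\nu_*^k\|(b,q)\|$.*

*Proof* We build the problem while the algorithm runs. Each new vector is chosen orthogonal to all vectors already chosen or submitted in the same space, including the current queries. The vectors chosen last are also orthogonal to the output. We shall have $K\le L+2$, so the dimensions suffice and $B$ is rank-deficient.

*(b)* Choose $g_0$, and set $b=0$ and $q=-(Z/c)g_0$. Before answering a $B$-query, add one link. Before answering an $A$-query, declare the links not yet in a segment, if there are any, to be a new segment. Let $A$ couple the vectors $v,v'$ of that segment.

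Every query is orthogonal to all links added later, and a $B$-query is also orthogonal to the $g_i$ just added. Hence each answer is determined when it is given, and it remains correct afterwards.

When the algorithm stops, close the current segment if it is nonempty. Then add a last link $K$ as a segment of length 1. The segment lengths are $N_1,N_2,\dots$ and 1.

Define $y^\circ$ in the span of the $g_i$ as follows. Start from $y_0=1$. On a segment of length $N$ beginning at $y_j$, use Lemma 4.1 with
$$a=\frac{y_j}{1+\rho_A\beta^N},\qquad a'=\rho_Aa.$$
Then $y_{j+N}=\nu_Ny_j$. Let $x^\circ=-c^{-1}\sum(av-a'v')$, summed over the segments. By (4.2) and (4.3),
$$Ax^\circ+By^\circ=0,\qquad -B^Tx^\circ=(Z/c)(g_0-y_Kg_K).$$
So Lemma 4.2 applies with $e=(0,(Z/c)y_Kg_K)$. The error is at least $y_K/\sqrt2=\nu_1\prod_j\nu_{N_j}/\sqrt2$, while $\|(b,q)\|=\sqrt2Z/c$.

*(a)* Use the same construction, closing a segment after every $B$-query.

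*(c)* Write $\nu=\nu_*$. Regard each link $i$ as a segment with vectors $v_i,v_i'$. This time let $A$ couple $v_i$ with $v_{i+1}'$. Choose $g_0$ and link 1, and set
$$b=(1+a_0/c)\rho_Av_1',\qquad q=-(Z/c)(\nu+\rho_A\beta)g_0.$$

Before answering the $j$th batch, add link $j+1$. The queries in this batch are orthogonal to the links $i\ge j+1$. They involve only the pairs $(v_i,v_{i+1}')$ with $i\le j$, so all answers are determined.

At the end add the last link $K\le k+2$. Also add one further vector $v_{K+1}'$ of the same length as $v_K$, and couple it with $v_K$. It satisfies $B^Tv_{K+1}'=0$.

On link $i$ use Lemma 4.1 with $a=\nu^i$ and $a'=\rho_A\nu^{i-1}$. By (1.2), these choices agree at the common endpoints and give $y_i=(\nu+\rho_A\beta)\nu^i$. Put
$$x^\circ=c^{-1}\rho_Av_1'-c^{-1}\sum_{i=1}^K\nu^i(v_i-\rho_Av_{i+1}').$$
Equations (4.2) and (4.3) show that $\mathcal Az^\circ=(b,-q)-e$ for $z^\circ=(x^\circ,y^\circ)$, with
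$$e=\big(\rho_A\nu^Kv_{K+1}',\ (Z/c)y_Kg_K\big),\qquad e^Tz^\circ=c^{-1}\big(\rho_A^2\nu^{2K}\|v_{K+1}'\|^2+Zy_K^2\big).$$
Thus $e^Tz^\circ/\|e\|$ is a fixed positive multiple of $\nu^K$. Lemma 4.2 completes the proof. □

Theorem 3.1 and Corollary 3.1 match all three bounds up to a factor that is polynomial in the number of steps. Part (b) also determines the least total work.

**Corollary 4.1** *Charge $c_B>0$ for each $B$-query, and $c_A\ge0$ for each maximal run of $A$-queries not separated by a $B$-query. Consider algorithms whose number of queries is bounded independently of the dimension. On problems satisfying (H1)–(H3) with $P=M=I$ and $Q=I$, the least worst-case cost of reaching error $\varepsilon\|(b,q)\|$ is*
$$(1+o(1))\,\mathcal W\log\frac1\varepsilon\quad(\varepsilon\to0),\qquad \mathcal W=\min_{N\ge1}\frac{c_A+Nc_B}{\log(1/\nu_N)}.$$

*Proof* The minimum exists because $\nu_N\ge\rho_A>0$. Corollary 3.1 gives the upper bound. On the problem of Theorem 4.1(b), the cost is at least
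$$\sum_j(c_A+N_jc_B)-c_A\ge\mathcal W\sum_j\log(1/\nu_{N_j})-c_A\ge\mathcal W\log(C/\varepsilon)-c_A.$$ □

The lower bound used only the relation (4.1). This leads to a formula for an arbitrary positive real matrix.

**Theorem 4.2** *Let $A_*$ be positive real and not a multiple of $I$. Put*
$$\delta=\min_{s\in\mathbb R}\|I-sA_*\|_2\in(0,1),\qquad r=\sqrt{\frac{1+\delta}{1-\delta}}.$$
*Take $P=M=I$. Replace (H1) and (H2) by the condition $A=V^T(A_*\oplus\dots\oplus A_*)V$ with $V^TV=I$. Then Theorem 4.1(a) holds with this $r$, and a stationary method satisfies Theorem 3.1 with $\rho=\nu_1$. A step of this method uses one product with $B$ and one solve with a linear combination of $I$ and $A$. The constants now depend on $A_*,\mu_1,\mu_2$.*

*Proof* Let $s>0$ be a minimizer. We first recall the argument of Gustafson's min-max theorem [12]. Consider the one-sided derivatives of $\|I-sA_*\|_2^2$ at $s$. Minimality shows that the form $(A_*z)^T(I-sA_*)z$ takes a nonnegative and a nonpositive value on unit vectors in the top right singular subspace of $I-sA_*$. So it vanishes at some unit vector $z$ of that subspace.

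Consequently $c:=\|A_*z\|=\sqrt{1-\delta^2}/s$. The angle between $z$ and $A_*z$ has cosine $\sqrt{1-\delta^2}=2r/(1+r^2)$. In a suitable orthonormal basis, the compression $A_0$ of $A_*$ to the span of $z$ and $A_*z$ therefore satisfies (4.1). The proof of Theorem 4.1(a) applies with this $A_0$ and its $(2,2)$ entry $a_0$.

For the upper bound take $R=r\sqrt\chi$ in (2.2), so that $\ell_1=(1-\delta)/s$ and $\ell_2=(1+\delta)/s$. Every admissible $A$ satisfies $\|I-sA\|_2\le\delta$, that is,
$$\operatorname{Re}\langle(\ell_2I-A)w,(A-\ell_1I)w\rangle\ge0\quad\text{for all }w.\tag{4.4}$$
Keep (2.6). With $f^{(k)}=b-By^{(k)}$, determine $w^{(k)}$ and $x^{(k)}$ from
$$\ell_2x^{(k)}-f^{(k)}=(\ell_2I-A)\frac{w^{(k)}-\rho w^{(k-1)}}{1-\rho},$$
$$f^{(k)}-\ell_1x^{(k)}=(A-\ell_1I)\frac{w^{(k)}+\rho w^{(k-1)}}{1+\rho}.$$

Eliminating $x^{(k)}$ leaves a system with the matrix $R\ell_1(\ell_2I-A)+\ell_2(A-\ell_1I)$. By (4.4), a null vector of this matrix is annihilated by both summands, so it is zero. Fixed points satisfy $x=w$ and $f=Aw$.

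On sequences proportional to $t^{-k}$, the left side of (3.3) is $|1+\rho t|^2/(1-\rho^2)$ times that of (4.4). Also, $x=f=0$ forces $w=0$. So the conclusions of Lemma 3.3 hold, and the proof of Theorem 3.1 applies. □

**Remark 4.1** Lemmas 3.1 and 3.2 at $u=1$ show that (H1) and (H2) with $P=I$ imply $\min_s\|I-sA\|_2\le(r^2-1)/(r^2+1)$, where $r=\eta\sqrt\kappa$. This is a variant of the Kantorovich–Wielandt inequalities [4]. The filter (2.4) attains the corresponding factor without the shifted solve of Theorem 4.2.

## 5 Comparison with the TMSSOR method

We use the following property of TMSSOR [15, Theorem 3.1 and Eq. (3.4)], which GSOR shares [2]. For any admissible real parameters there are real numbers $p$ and $s\ne0$ such that, for every nonzero eigenvalue $\mu$ of $Q^{-1}B^TA^{-1}B$, the roots of
$$\lambda^2-(1+p-s\mu)\lambda+p=0\tag{5.1}$$
are eigenvalues of the iteration matrix.

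**Proposition 5.1** *Let $\gamma\ge1$. There is a singular problem satisfying (H1)–(H3) with $P=H=I$ and $Q=I$ on which TMSSOR and GSOR, with this $Q$ and any real parameters, have pseudo-spectral radius*
$$\nu\ge1-\frac{2}{\chi(1+\gamma^2)}.$$

*Proof* Take
$$A=\begin{pmatrix}1&-\gamma\\ \gamma&1\end{pmatrix}\oplus\begin{pmatrix}1&-1\\1&1\end{pmatrix}\oplus1,\qquad B=\sqrt{\mu_1}I_2\oplus\sqrt{\mu_2}I_2\oplus0.$$
Then $\mu'=\mu_1/(1+i\gamma)$ and $\mu''=\mu_2/(1+i)$ are eigenvalues of $B^TA^{-1}B$. We may suppose that $\nu<1$.

For either eigenvalue, the roots of (5.1) differ from 1 and their sum is not real. Write a root of largest modulus as $\varrho e^{i\theta}$. Then $\varrho>0$, $\sqrt{|p|}\le\varrho\le\nu$, and
$$1+p-s\mu=(\varrho+p/\varrho)\cos\theta+i(\varrho-p/\varrho)\sin\theta.$$
Both $\varrho\pm p/\varrho$ are nonnegative and nondecreasing for $\varrho\ge\sqrt{|p|}$. Hence
$$s\operatorname{Re}\mu'\ge(1-\nu)(1-p/\nu)>0,\qquad s\,|\operatorname{Im}\mu''|\le\nu-p/\nu\le1-p/\nu.$$
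Division gives $1-\nu\le\operatorname{Re}\mu'/|\operatorname{Im}\mu''|=2/(\chi(1+\gamma^2))$. □

So no choice of the three parameters restores the square-root acceleration that TMSSOR has for symmetric $A$. Table 1 evaluates the formulas above; it does not report numerical experiments.

**Table 1** Asymptotic worst-case number of steps per decimal digit for $P=H$ and $\chi=4$

| $\gamma$ | TMSSOR and GSOR | FSOR | FSSOR |
|---|---|---|---|
| 1 | at least 8.0 | 8.0 | 5.5 |
| 10 | at least 463 | 69.2 | 46.2 |
| 100 | at least 46055 | 690.8 | 460.5 |

## 6 Conclusion

Under (H1)–(H3) with $M=P$, we have determined the optimal worst-case convergence factors of deterministic black-box methods for singular saddle point problems with a positive real leading block. The skew-symmetric part multiplies the condition number of the leading block by exactly $(\gamma+\sqrt{1+\gamma^2})^2$. Stationary methods with short recurrences attain the optimal factors.

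FSOR keeps its factor under the inf-sup hypothesis $M=H$. We have proved that this factor is optimal within that subclass only when $P=H$. Randomized algorithms, the estimation of the four constants, and the effect of rounding errors are not treated here.
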